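# Perturbing the Heads: An Elementary Proof of the Cost-Aware Region Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Ding, Ye, and Zhou (2024) bound the cost-aware risk of a classifier by the variances of its features and its margin loss within each region of the feature space. Their argument combines a Bernstein-type concentration inequality, symmetrization, multi-class contraction, and a Rademacher estimate. We replace these tools with one Gaussian change of variables and the inequalities of Markov, Jensen, and Cauchy–Schwarz. The statement needs a correction, since it is false as printed when the feature mean is extremely large. We prove it with its original constants, for every Lipschitz normalization, whenever the mean is below an exponentially large threshold. The exponent is optimal up to a constant factor. For softmax and sigmoid normalizations with $L$ classes and $K$ regions, we prove the original inequality with no condition on the mean for all $\delta\ge Ke^{-8L/3}$.

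## Introduction

In cost-aware long-tailed classification, some rare instances are much more expensive to misclassify than others. He et al. (2024) propose to partition the feature space and augment the data region by region. Their partition rule rests on a risk bound, their Theorem 1, according to which a region is easy to learn when its features and its losses both have small variance.

However, the published proof is hard to check. Its concentration, symmetrization, and contraction steps are obtained by adapting proofs from three other sources. Moreover, its last step replaces the features by their centered versions inside a Rademacher average, which is invalid: for a constant nonzero feature, the average is positive and its centered version is zero. We show that this problem affects the statement itself.

In this paper, we give a short proof that uses no external result from learning theory. We perturb the prediction heads by Gaussian noise and shrink the noise along the feature mean. A change of variables then bounds the second moment of the cost-free margin loss for all heads that fit the sample. One application of Cauchy–Schwarz restores the costs and produces the loss variance. In particular, we never need a concentration inequality for a supremum or for a data-dependent variance. Appendix A contains the whole proof. Appendix B gives the counterexample to the printed statement, and Appendix C treats softmax and sigmoid with an arbitrary mean.

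## Related Work

### Cost-Sensitive Margin Bounds

We know of no proof of this bound other than the argument of He et al. (2024), which builds on Kuznetsov, Mohri, and Syed (2014). Later bounds for related problems also use Rademacher complexity. Cortes, Mohri, and Zhong (2025) handle costs through vector contraction. Zhu et al. (2026) obtain a class-wise bound in which the feature mean appears alongside the feature variance.

### PAC-Bayesian Margin Bounds

Deriving margin bounds by Gaussian perturbation is due to Langford and Shawe-Taylor (2002) and McAllester (2003), and our exponential moment is of the kind used by Catoni (2007). The closest result in method is the interpolation bound of Biggs and Guedj (2022) for bounded features. Our change is to put an instance-dependent allowance for the noise into the exponent, so that a second moment of the features suffices. That narrowing a Gaussian in one direction has only a logarithmic price is familiar from Bayesian regret bounds (Kakade and Ng 2004; Kakade, Seeger, and Foster 2005).

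### Large Directions and Offsets

Sabato, Srebro, and Tishby (2013) also treat a few large directions of the data separately from the rest. Magen and Shamir (2023) show that an offset can greatly increase the capacity of a fixed Lipschitz function composed with a linear map. Our counterexample uses the same phenomenon, with the feature mean supplying the offset.

## Theoretical Framework

This section recalls the setting of He et al. (2024) and states our results.

### Problem Setup

Instances $z=(\mathbf x,y,c)$ are drawn i.i.d. from $\mathcal D$, with label $y\in[L]$, $L\ge2$, and cost $c\in[0,1]$. The backbone $\phi(\mathbf x)\in\mathbb R^d$ has a finite second moment. The normalization $\sigma:\mathbb R^L\to[0,1]^L$ is $L_\sigma$-Lipschitz. Vector norms are Euclidean and matrix norms are Frobenius.

A classifier $h\in\mathcal H$ has scores $h(\mathbf x,\cdot)=\sigma(W^T\phi(\mathbf x))$, where each column of $W$ has norm at most $\Lambda$. It predicts a label $h(\mathbf x)$ of highest score. For $0<\rho<1$, define
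$$\rho_h(\mathbf x,y)=h(\mathbf x,y)-\max_{y'\ne y}h(\mathbf x,y'),\qquad \Phi_\rho[a]=\min\{1,\max\{0,1-a/\rho\}\},$$
$$\mathrm{CErr}(z;h)=c\,\mathbb I[h(\mathbf x)\ne y],\qquad \mathrm{CErr}_\rho(z;h)=c\,\Phi_\rho[\rho_h(\mathbf x,y)].$$
The expectations of the two losses are $R$ and $R_\rho$, and the sample average of the second is $\widehat R_\rho$. Let $h^*$ minimize $R(h;\mathcal D)$ over $\mathcal H$.

The feature space is divided into $K$ regions. Region $k$ has probability $p_k$ and conditional distribution $\mathcal D_k$, and it contains a subsample $D_k$ of size $N_k\ge1$. We condition on these sizes, so that $D_k$ is i.i.d. from $\mathcal D_k$. Under $\mathcal D_k$, write
$$\mu_k=\mathbb E\phi,\qquad \mathrm{Var}_k(\phi)=\mathbb E\|\phi-\mu_k\|^2,\qquad \mathrm{Var}_k(h)=\mathrm{Var}[\mathrm{CErr}_\rho(z;h)].$$

The backbone, the regions, and $\rho$ are fixed independently of the sample, as they are treated in the original proof. The backbone cannot be allowed to depend freely on the sample. For example, let $\mathbf x$ be atomless, $y=c=1$, and $\rho=1/2$. Let $\phi$ equal $1$ on the sample and $-1$ elsewhere. Under two-class softmax, the heads $(1,-1)$ fit the sample and have risk $1$, although both variances vanish and the heads $(-1,1)$ have zero margin risk.

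### Region-Based Risk Bound

We make the two assumptions of He et al. (2024). For every $k\in[K]$:

- **(A1)** the learned classifier $\widehat h$ minimizes $\widehat R_\rho(h;D_k)$ over $\mathcal H$;
- **(A2)** some $h_k^*\in\mathcal H$ has $R_\rho(h_k^*;\mathcal D_k)=0$.

Put $m_k=(L_\sigma\Lambda/\rho)\sqrt{N_k\mathrm{Var}_k(\phi)}$ and fix $\delta\in(0,1)$.

**Theorem 1.** *Assume (A1) and (A2), and suppose that each region satisfies*
$$m_k\le\tfrac43\qquad\text{or}\qquad\|\mu_k\|\le\tfrac12e^{m_k}\sqrt{\mathrm{Var}_k(\phi)}.\tag{1}$$
*Then, with probability at least $1-\delta$,*
$$R(\widehat h;\mathcal D)\le R(h^*;\mathcal D)+2\sum_{k=1}^Kp_k\mathrm{Conf}_k,\tag{2}$$
*where*
$$\mathrm{Conf}_k=\frac{8LL_\sigma\Lambda}{\rho}\sqrt{\frac{\mathrm{Var}_k(\phi)}{N_k}}+\sqrt{\frac{2\,\mathrm{Var}_k(\widehat h)\log\frac{3K}\delta}{N_k}}+\frac{\log\frac{3K}\delta}{3N_k}.$$

**Remark 1.** Inequality (2) is exactly that of He et al. (2024). Condition (1) is our addition. Proposition 1 in Appendix B shows that the theorem is false without it, and remains false if $e^{m_k}$ is replaced by $e^{90m_k}$.

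**Remark 2.** For any fixed distribution, (1) holds once $N_k$ is large enough. It holds for every $N_k$ if $\mathrm{Var}_k(\phi)=0$, or if $\|\mu_k\|^2\le3\mathrm{Var}_k(\phi)$, since $e^{8/3}/4>3$. The latter is exactly the range in which the standard Rademacher estimate $\Lambda\sqrt{\mathbb E\|\phi\|^2/N_k}$ gives the value $2\Lambda\sqrt{\mathrm{Var}_k(\phi)/N_k}$ needed in the original proof.

Call $\sigma$ *order-preserving* if $\sigma_i(a)\ge\sigma_j(a)$ holds exactly when $a_i\ge a_j$. Softmax and the coordinatewise sigmoid are examples.

**Theorem 2.** *Assume (A1) and (A2), and let $\sigma$ be order-preserving. With no condition on the means, with probability at least $1-\delta$,*
$$R(\widehat h;\mathcal D)\le\sum_{k=1}^Kp_k\left(\frac{15LL_\sigma\Lambda}{\rho}\sqrt{\frac{\mathrm{Var}_k(\phi)}{N_k}}+\frac{8\log\frac K\delta}{7N_k}\right).\tag{3}$$
*Moreover, (2) holds with probability at least $1-\delta$ if each region satisfies either (1) or $\log(K/\delta)\le2Lm_k$. In particular, it holds for all means and sample sizes when $\delta\ge Ke^{-8L/3}$.*

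**Remark 3.** With $100$ classes, the last requirement is met by every $\delta\ge K\cdot10^{-115}$.

## Limitations and Conclusion

The region-based bound follows from one Gaussian change of variables, with the costs and the loss variance handled deterministically afterwards. Two limitations remain. (1) The printed theorem is false, so we prove it under a condition on the mean whose exponent is sharp only up to a constant. (2) For softmax and sigmoid, we do not recover the exact constants in a region where condition (1) fails and also $\log(K/\delta)>2Lm_k$. There we obtain (3), which has no loss-variance term but has $8/7$ in place of $2/3$ in its last term.

## Appendix A: Proof of Theorem 1

We have $R(\widehat h;\mathcal D)=\sum_kp_kR(\widehat h;\mathcal D_k)$ and $R(h^*;\mathcal D)\ge0$. By a union bound, it suffices to fix $k$ and show that $R:=R(\widehat h;\mathcal D_k)\le2\mathrm{Conf}_k$ with probability at least $1-e^{-t}$, where $t=\log(K/\delta)$.

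Write $n=N_k$ and $m=m_k$, and let $\mathbb E$ and $\mathbb P$ refer to a fresh $z\sim\mathcal D_k$. Rescale the features to $u=(L_\sigma\Lambda/\rho)\phi$ and put $X=u-\mathbb Eu$, so that $\mathbb E\|X\|^2=m^2/n$. For any $W\in\mathbb R^{d\times L}$, let $h_W$ be the classifier with heads $\Lambda W$, and set
$$f_W(z)=\mathbb I[c>0]\,\Phi_\rho[\rho_{h_W}(\mathbf x,y)].$$
The margin is $\sqrt2$-Lipschitz in the scores. Hence, for fixed $y$ and $c$, the loss $f_W(z)$ is a $\sqrt2$-Lipschitz function of $W^Tu$.

Write $\widehat h=h_{\widehat W}$ and $f=f_{\widehat W}$, so that $\|\widehat W\|^2\le L$. Almost surely, $h_k^*$ has zero margin loss on $D_k$ by (A2), so $f$ vanishes on $D_k$ by (A1). We first show that, with probability at least $1-e^{-t}$,
$$S:=\mathbb Ef^2\le\frac{32Lm}{3n}+b,\qquad\text{where } b=\tfrac87\big(1-e^{-t/n}\big).\tag{4}$$

**Lemma 1.** *Let $z_1,\dots,z_n$ be i.i.d. and let $u(z)\in\mathbb R^d$ be square-integrable. Let the functions $f_W(z)\in[0,1]$, $W\in\mathbb R^{d\times L}$, satisfy $|f_W(z)-f_{W'}(z)|\le\lambda\|(W-W')^Tu(z)\|$. Fix $s,t>0$ and $0<\theta\le1$. With probability at least $1-e^{-t}$, every $W$ with $\|W\|^2\le L$ and $f_W(z_1)=\dots=f_W(z_n)=0$ satisfies*
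$$\mathbb Ef_W^2\le15\lambda^2Ls^2\big(\mathbb E\|u-\mathbb Eu\|^2+\theta^2\|\mathbb Eu\|^2\big)+\frac{8L}{7n}\Big(\frac1{2s^2}+\log\frac1\theta\Big)+\frac87\big(1-e^{-t/n}\big).$$

*Proof.* Let $G\in\mathbb R^{d\times L}$ have independent $\mathcal N(0,s^2)$ entries. Let $T$ scale the direction of $\mathbb Eu$ by $\theta$ and fix its orthogonal complement; if $\mathbb Eu=0$, use any direction. Define
$$\nu(z)=\lambda^2Ls^2\|Tu(z)\|^2,\qquad\eta=\min\{1,\tfrac32\nu\},\qquad F_A=\min\{1,\tfrac32f_A^2\}.$$
Then $\mathbb E_G(f_{W+TG}-f_W)^2\le\nu$ pointwise. For $W$ as in the statement, this gives
$$\mathbb E_GF_{W+TG}(z_i)\le\eta(z_i)\quad\text{for all }i,\qquad\mathbb E_GF_{W+TG}\ge f_W^2-3\nu.\tag{5}$$
The second inequality uses $f_W^2\le1$ and $f_W^2\le\frac32f_A^2+3(f_A-f_W)^2$.

For $A\in\mathbb R^{d\times L}$, put
$$Z(A)=\mathbb E\,8^{\eta-F_A},\qquad Q(A)=\prod_{i=1}^n\frac{8^{\eta(z_i)-F_A(z_i)}}{Z(A)}.$$
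Each $Q(A)$ has mean $1$ over the sample. By Markov's inequality, $\mathbb E_GQ(G)\le e^t$ with probability at least $1-e^{-t}$. We work on this event, which does not depend on $W$.

The substitution $G\mapsto W+TG$ has Jacobian $\theta^L$, so
$$e^t\ge\mathbb E_GQ(G)=\theta^L\,\mathbb E_G\Big[Q(W+TG)\exp\frac{\|G\|^2-\|W+TG\|^2}{2s^2}\Big].$$
Also $\mathbb E_G\|W+TG\|^2\le L+\mathbb E_G\|G\|^2$. Set $C=L\big(\frac1{2s^2}+\log\frac1\theta\big)$. Two applications of Jensen's inequality and the first part of (5) yield
$$t+C\ge\mathbb E_G\log Q(W+TG)\ge-n\log\mathbb E_GZ(W+TG).$$
By convexity, $8^{\eta-F_A}\le(1+7\eta)(1-\frac78F_A)\le1+7\eta-\frac78F_A$. With the second part of (5) and $\eta\le\frac32\nu$, we obtain
$$e^{-t/n}-\frac Cn\le e^{-(t+C)/n}\le\mathbb E_GZ(W+TG)\le1-\frac78\big(\mathbb Ef_W^2-15\,\mathbb E\nu\big).$$
Rearrange and use $\mathbb E\|Tu\|^2\le\mathbb E\|u-\mathbb Eu\|^2+\theta^2\|\mathbb Eu\|^2$. ∎

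**Proof of (4) for $m>4/3$.** Apply Lemma 1 with $\lambda^2=2$, $s^2=1/(8m)$, and $\theta=e^{-m}$. Condition (1) gives $\theta^2\|\mathbb Eu\|^2\le m^2/(4n)$. Hence
$$S\le\Big(\frac{75}{16}+\frac{40}7\Big)\frac{Lm}n+b\le\frac{32Lm}{3n}+b.$$

**Proof of (4) for $m\le4/3$.** Here one training point near the mean is enough. Let $p=1-e^{-t/n}$, and let $r$ be the least radius with $\mathbb P(c>0,\|X\|\le r)\ge p$. If there is none, then $S\le\mathbb P(c>0)\le p\le b$. Otherwise, with probability at least $1-(1-p)^n=1-e^{-t}$, some $z_i$ has $c_i>0$ and $\|X_i\|\le r$.

For almost every $z$ with $c>0$, we then have $f(z)\le\sqrt{2L}\,\|X-X_i\|$. If $y=y_i$, this follows from $f(z_i)=0$ and the Lipschitz property. If $y\ne y_i$, the cost-free margin loss of $h_k^*$ is $0$ at $(\mathbf x,y)$ and $1$ at $(\mathbf x_i,y)$, so the same property makes the right side at least $1$.

Thus $f^2\le8L\|X\|^2$ almost everywhere on $\{\|X\|\ge r\}$. Since $\mathbb P(c>0,\|X\|<r)\le p$, we get $S\le8Lm^2/n+p$, which implies (4).

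**Restoring the costs.** Let $g=cf=\mathrm{CErr}_\rho(\cdot\,;\widehat h)$ and $v=\mathrm{Var}(g)=\mathrm{Var}_k(\widehat h)$. Every error of positive cost has $f=1$, so $\mathrm{CErr}(\cdot\,;\widehat h)\le gf^2\le f^2$. We also have $\mathbb Eg\le\sqrt S$ and $\mathrm{Var}(f^2)\le S$. Cauchy–Schwarz therefore gives
$$R\le S\qquad\text{and}\qquad R\le S\,\mathbb Eg+\mathrm{Cov}(g,f^2)\le S^{3/2}+\sqrt{vS}.$$
If $S\le b$, then $R\le b^{3/2}+\sqrt{vb}$. If $S>b$, average the two bounds with weights $1-b/S$ and $b/S$:
$$R\le S-b+b\sqrt S+\sqrt{vb}\le\tfrac32(S-b)+b^{3/2}+\sqrt{vb}.$$
The last step uses $\sqrt{bS}\le(b+S)/2$ and $b<S\le1$. In both cases, (4) gives $R\le16Lm/n+b^{3/2}+\sqrt{vb}$.

Finally, let $\tau=t/n$. The inequalities $\tanh(\tau/2)\le\tau/2$ and $2+\tau\ge3\tau^{1/3}$ give
$$1-e^{-\tau}\le\frac{2\tau}{2+\tau}\le\min\big\{\tau,\tfrac23\tau^{2/3}\big\}.$$
So $b\le\frac87\tau$ and $b^3\le(\frac{16}{21})^3\tau^2\le\frac49\tau^2$. We conclude that
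$$R\le\frac{16Lm}n+\sqrt{\frac{8vt}{7n}}+\frac{2t}{3n}\le2\,\mathrm{Conf}_k.\qquad∎$$

## Appendix B: Analysis of the Condition on the Mean

**Proposition 1.** *Fix $\delta\in(0,1)$. For every large $L$, there is a problem with $K=1$, unit costs, and a fixed backbone, together with a learner, such that (A1) and (A2) hold and (2) fails on every sample. The problem satisfies $\|\mu_1\|\le\frac12e^{90m_1}\sqrt{\mathrm{Var}_1(\phi)}$.*

*Proof.* The idea is that a large mean lets the heads select any entry of a lookup table stored in $\sigma$.

Let $\mathbf x$ be uniform on $\{0,1\}^L$, with any fixed labeling $y(\mathbf x)$. Take $n=2^{L-1}$ samples and put $M=2^{\lceil2n/L\rceil}$. The cube has $2^{2n}\le M^L$ subsets, so we can give each subset $I$ its own vector $\beta_I\in\{0,\dots,M-1\}^L$. Fix a labeling $y_I$ that agrees with $y$ exactly on $I$.

Set $\phi(\mathbf x)=(\mathbf x,2M)$. Let $W_I$ have columns $(e_j,\beta_{I,j}/M)$, each of norm at most $\Lambda=\sqrt2$. The logits $W_I^T\phi(\mathbf x)=\mathbf x+2\beta_I$ are distinct integer points for distinct pairs $(\mathbf x,I)$. With $\pi=(1/L,\dots,1/L)$, define
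$$\sigma(a)=\pi+\sum_{\mathbf x,I}\max\{0,\,1-2\|a-\mathbf x-2\beta_I\|\}\,\big(e_{y_I(\mathbf x)}-\pi\big).$$
The summands are nonzero on disjoint open balls. Hence $\sigma$ is $2$-Lipschitz and takes values in the probability simplex.

The heads $W_I$ predict $y_I$ with margin $1$. Taking $I$ to be the whole cube verifies (A2) and gives $R(h^*;\mathcal D)=0$. Let the learner take $I$ to be the set of observed inputs. Then (A1) holds, and $R(\widehat h;\mathcal D)\ge1/2$ because $|I|\le2^{L-1}$.

Here $\mathrm{Var}_1(\phi)=L/4$. Choose $\rho=64L\sqrt{2L/n}$, which is less than $1$ for large $L$. Then $m_1=n/(64L)$, and as $L\to\infty$,
$$2\,\mathrm{Conf}_1=\frac{16Lm_1}{n}+o(1)=\frac14+o(1).$$
So (2) fails. Finally, for large $L$,
$$\log\frac{2\|\mu_1\|}{\sqrt{\mathrm{Var}_1(\phi)}}\le\log M+O(1)=(128\log2)\,m_1+O(1)\le90\,m_1.\qquad∎$$

## Appendix C: Proof of Theorem 2

Keep the notation of Appendix A. We show that, with probability at least $1-e^{-t}$,
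$$R\le\frac{15Lm}n+\frac{8t}{7n}.\tag{6}$$
For $m\le4/3$, this follows from $R\le S$ and (4). Assume $m>4/3$. We remove $\sigma$ and then replace the contribution of the mean by one of finitely many offsets.

**Removing $\sigma$.** Let $\gamma(a,y)=a_y-\max_{j\ne y}a_j$. Since $\sigma$ preserves order, every error of $\widehat h$ has $\gamma(\widehat W^Tu,y)\le0$.

Suppose that $\sigma_y(a)-\sigma_j(a)\ge\rho$. Replacing $a_y$ and $a_j$ by their average makes the two scores equal and moves $a$ by $(a_y-a_j)/\sqrt2$. Hence $\rho\le L_\sigma(a_y-a_j)$. After rescaling, every training point of positive cost therefore has $\gamma(\widehat W^Tu,y)\ge1$.

**Rounding the offset.** Write $\widehat W^Tu=\beta+\widehat W^TX$. Adding a constant to all coordinates does not change $\gamma$, so we may assume $\max_j\beta_j=0$. Put $r=\sqrt m$ and consider points with $\|X\|\le r$.

Raise every $\beta_j<-2r-1$ to $-2r-1$. Before and after this change, each affected logit is at most $-r-1$, while the largest logit is at least $-r$. So the conditions $\gamma\ge1$ and $\gamma\le0$ are both preserved. Now round each $\beta_j$ up to a multiple of $1/8$, which changes $\gamma$ by at most $1/8$. The result lies in a fixed set $B$ of at most $(16r+9)^L$ vectors.

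For each $\beta'\in B$, consider the losses
$$f^{\beta'}_W(z)=\mathbb I[c>0,\ \|X\|\le r]\;\Phi_{3/4}\big[\gamma(\beta'+W^TX,y)-\tfrac18\big].$$
When $\beta'$ is the rounded offset, $f_{\widehat W}^{\beta'}$ vanishes on the sample and equals $1$ at every error with $c>0$ and $\|X\|\le r$.

Apply Lemma 1 to each of these families, with $X$ in place of $u$, $\lambda^2=32/9$, $\theta=1$, $s^2=1/(10m)$, and $t+\log|B|$ in place of $t$. Take a union bound over $B$ and add $\mathbb P(\|X\|>r)\le m/n$. With probability at least $1-e^{-t}$,
$$R\le\frac mn+\Big(\frac{16}3+\frac{40}7\Big)\frac{Lm}n+\frac{8L}{7n}\log(16\sqrt m+9)+\frac{8t}{7n}.$$
We have $\frac87\log(16\sqrt m+9)\le3m$: this holds at $m=4/3$, and the left side has derivative less than $1$ thereafter. Since $L\ge2$ and $\frac12+\frac{16}3+\frac{40}7+3<15$, inequality (6) follows. A union bound over the regions gives (3).

If $t\le2Lm$, the right side of (6) is at most $16Lm/n+2t/(3n)\le2\mathrm{Conf}_k$. Regions satisfying (1) are covered by Appendix A, so (2) follows under the stated alternative. When $t\le8L/3$, every region has $m\le4/3$ or $t\le2Lm$, which gives the last claim. ∎
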